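\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Rev}{Rev}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Peq}{\Pi^{\mathrm{eq}}}
\newcommand{\Prat}{\Pi^{\mathrm{rat}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Robust Mechanisms Under Common Valuation\\ Without the Equilibrium Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A designer sells a common-value good to risk-neutral buyers who share a common prior, and she does not know their information structure. The optimal revenue guarantees known for this problem assume Bayes Nash equilibrium. We show that rationalizability is enough. For every number of buyers, every finitely supported value distribution on $[0,1]$ and every $\epsilon>0$, some finite mechanism comes within $\epsilon$ of the optimal equilibrium guarantee on every finite information structure, provided only that the buyers' messages survive a fixed finite number of rounds of iterated strict dominance. The proof is not constructive, and it extends to interdependent values. We also give an explicit dominance solvable mechanism, independent of the prior, whose revenue with $I$ buyers is within $1/\sqrt I$ of the full surplus. This rate is optimal for every nondegenerate prior.
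\end{abstract}

\section{Introduction}

In this paper we ask how much of robust mechanism design for a common-value good depends on equilibrium play. A revenue guarantee is a lower bound on expected revenue that holds whatever the buyers know about the value and about each other. \citet{Du} constructs an exponential price mechanism whose guarantee is optimal with one buyer and tends to the full surplus (the expected value of the good) as the number $I$ of buyers grows. The shortfall in his bound is of order $1/\log I$. \citet*{BBM} find the optimal guarantee for two buyers and two values. \citet{BD21} find it for any number of buyers, and show that it approaches the full surplus at the rate $1/\sqrt I$.\footnote{For interdependent values and more general environments see \citet{BD24} and \citet*{BDF}. \citet*{BDZ} obtain convergence of the expected price to the expected value in a market where each buyer has two actions.}

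These guarantees assume that every buyer correctly anticipates the strategies of the others. That is a lot to ask of buyers who meet in an unfamiliar mechanism, and the assumption matters. If the value is uniformly distributed and the buyers are uninformed, then in Du's asymptotically optimal mechanism it is consistent with common knowledge of rationality that nobody participates. Each buyer stays out because he expects the others to demand a lot, and he expects this because he thinks they expect everyone else to stay out. We verify this in Section~\ref{sec.main}.

We therefore ask for a guarantee that holds for all \emph{rationalizable} behavior, in the permissive interim correlated sense of \citet*{DFM07}. We keep the other assumptions of Du's model. Utility is quasi-linear, there is a common prior with finitely many values in $[0,1]$ and finitely many signals, buyers can opt out, and transfers may go in either direction.

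Our main result is that the stronger requirement costs nothing. For every number of buyers and every prior, the supremum of the guarantees of finite mechanisms is the same under rationalizability as under equilibrium. Moreover, it is approached by mechanisms with compact message spaces that are dominance solvable on every information structure, in a finite number of rounds that does not depend on the information structure. This is an existence result: the proof uses a minimax theorem and gives no bound on the number of rounds.

For many buyers we give an explicit mechanism. Let
\[
h=\frac1{\sqrt I},\qquad c=\frac{6}{3I+3+\sqrt I},\qquad r_1=\frac12 .
\]
Each buyer $i$ submits a demand $z_i\in[0,1]$. The demands are processed in the order $1,\dots,I$. Buyer $i$ faces the reference price $r_i$, and we set
\begin{equation}\label{eq.price}
\phi_i=\min\Big\{1,\;1+\frac{1-r_i}{3h}\Big\},\qquad x_i=\phi_i z_i,\qquad r_{i+1}=r_i+3h\Big(x_i-\frac12\Big).
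\end{equation}
His allocation and payment are
\begin{equation}\label{eq.mechanism}
q_i(z)=c\,x_i,\qquad P_i(z)=c\,x_i\,(r_i+h x_i).
\end{equation}
So each buyer may take up to about $2/I$ of the good, and the price moves up or down according to whether he takes more or less than half of this. The factor $\phi_i$ rations demand only when the price exceeds every possible value. We call this the \emph{adjusting price mechanism}. We prove that it is dominance solvable in $I$ rounds, and that for every prior its revenue is at least the full surplus minus $1/\sqrt I$. For a nondegenerate prior no mechanism has a shortfall of smaller order, even in equilibrium.

Our starting point is the duality approach of \citet{Du}, which certifies an equilibrium guarantee by a pointwise inequality. We convert any such certificate into a mechanism in which each part of a buyer's message is evaluated only against earlier parts of the \emph{other} buyers' messages. Two ingredients come from virtual implementation: eliciting higher-order beliefs and preferences with small stakes, and splitting the outcome into many small pieces. Both are due to \citet{AM92a,AM92b}.\footnote{The elicitation is developed for general type spaces by \citet*{DFM06} and \citet*{BMT}; see also \citet{BM09}. Revenue guarantees under other weakenings of equilibrium are studied by \citet{Yamashita}, for undominated strategies, and by \citet{Zhang}, for coarse correlated equilibria of standard auctions.} Abreu and Matsushima start from an incentive compatible rule on a known finite type space. Our designer knows neither the type space nor an equilibrium on it. The new step is to build, from the certificate alone, menus that raise enough revenue on all information structures at once without overselling the good. This step uses the regret bound for online gradient descent \citep{Zinkevich}. The price update in \eqref{eq.price} is also a gradient step.

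\section{Model}

\subsubsection*{Information}

There are $I\ge1$ buyers and one good. The common value $v$ has a prior $p$ with finite support $V\subset[0,1]$, mean $\bar v$ and variance $\Var(p)$. An \emph{information structure} consists of finite signal sets $S_i$ and a distribution $\tilde p\in\Delta(V\times\prod_iS_i)$ whose marginal on $V$ is $p$. Buyer $i$ observes $s_i$, and every signal has positive probability. The information structure is common knowledge among the buyers and unknown to the designer.

\subsubsection*{Mechanism}

A \emph{mechanism} consists of compact metric message spaces $M_i$ and continuous functions $q_i:M\to[0,1]$ and $P_i:M\to\R$ on $M=\prod_iM_i$, with $\sum_iq_i(m)\le1$ for all $m$. Buyer $i$ has utility
\[
U_i(v,m)=v\,q_i(m)-P_i(m).
\]
Each $M_i$ contains an opt-out message $0$ that gives buyer $i$ zero allocation and zero payment whatever the others send. A mechanism is \emph{finite} if every $M_i$ is finite. We do not impose symmetry. Functions of messages are extended multilinearly to mixed messages.

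\subsubsection*{Rationalizability}

Fix a mechanism and an information structure, and let $R_i^0(s_i)=M_i$. A \emph{round-$\ell$ conjecture} of $s_i$ is a probability measure $\nu$ on $V\times S_{-i}\times M_{-i}$ whose marginal on $V\times S_{-i}$ is $\tilde p(\,\cdot\mid s_i)$, and under which $m_j\in R_j^{\ell-1}(s_j)$ almost surely for every $j\ne i$. Let $R_i^\ell(s_i)$ be the set of messages that maximize $\int U_i(v,\cdot\,,m_{-i})\,d\nu$ over $M_i$ for some round-$\ell$ conjecture $\nu$.

These sets are nonempty, compact and decreasing in $\ell$. Their intersection is the set of interim correlated rationalizable messages \citep{DFM07}. In a finite mechanism, a message lies outside $R_i^\ell(s_i)$ exactly when it is strictly dominated, in the sense that some mixed message does better against every round-$\ell$ conjecture. Conjectures may be wrong, and they may correlate the others' messages with each other and with $v$. By induction, the messages used in any Bayes Nash equilibrium survive every round. Write $R^\ell(s)=\prod_iR_i^\ell(s_i)$.

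\subsubsection*{Designer's problem}

\begin{definition}
Fix the prior $p$. A finite mechanism \emph{guarantees $\Pi$ in equilibrium} if its expected revenue is at least $\Pi$ in every Bayes Nash equilibrium of every information structure. A mechanism \emph{guarantees $\Pi$ in $L$ rounds} if, for every information structure,
\[
\sum_{v,s}\tilde p(v,s)\min_{m\in R^L(s)}\sum_iP_i(m)\ \ge\ \Pi .
\]
A mechanism is \emph{solvable in $L$ rounds} if every $R_i^L(s_i)$ is a singleton, for every prior and every information structure.
\end{definition}

Let $\Peq_I(p)$ be the supremum of the revenues that finite mechanisms guarantee in equilibrium. This is the value of the designer's problem in \citet{Du}. Let $\Prat_I(p)$ be the supremum of the revenues that finite mechanisms guarantee in finitely many rounds. Then
\[
\Prat_I(p)\le\Peq_I(p)\le\bar v,
\]
where the second inequality holds because buyers can opt out.

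\section{Main Results}\label{sec.main}

We first show that a good equilibrium guarantee may give no protection under rationalizability. Take the continuous version of Du's exponential price mechanism, with $I\ge2$ and the parameters of his full surplus theorem. Demands lie in $[0,1]$, and the marginal payment at demand $z$ is $I^{z-1}/2$. If all other buyers demand $z'$, the marginal allocation is $1/I$ below $z'$ and $1$ above $z'$.

Suppose the buyers are uninformed and $1/(2I)\le\bar v\le1/2$. Let $z^*\in[0,1]$ solve $I^{z^*-1}/2=\bar v$. If all others demand $0$, then $z^*$ is a best response. If all others demand $z^*$, marginal utility is nowhere positive, so $0$ is a best response. Both demands therefore survive every round, and zero revenue is rationalizable.

Our first theorem says that other mechanisms repair this failure at an arbitrarily small cost.

\begin{theorem}\label{thm.equivalence}
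Fix any $I\ge1$, any prior $p$ with finite support in $[0,1]$, and any $\epsilon>0$. There is an integer $L$ such that
\begin{enumerate}[(a)]
\item some mechanism is solvable in $L$ rounds and guarantees $\Peq_I(p)-\epsilon$ in $L$ rounds;
\item some finite mechanism guarantees $\Peq_I(p)-\epsilon$ in $L$ rounds.
\end{enumerate}
In particular, $\Prat_I(p)=\Peq_I(p)$.
\end{theorem}

The mechanisms and the number $L$ depend on $I$, $p$ and $\epsilon$, but not on the information structure. The proof does not use the formula for the optimal guarantee in \citet{BD21}.

Our second theorem gives a mechanism that is explicit and does not depend on the prior.

\begin{theorem}\label{thm.explicit}
For every $I\ge1$, the adjusting price mechanism \eqref{eq.price}--\eqref{eq.mechanism} is solvable in $I$ rounds. For every prior with finite support in $[0,1]$, it guarantees $\bar v-1/\sqrt I$ in $I$ rounds.
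\end{theorem}

A designer with many buyers can run this mechanism with only $\lceil\epsilon^{-2}\rceil$ of them. She then obtains the full surplus up to $\epsilon$ with $\lceil\epsilon^{-2}\rceil$ rounds of reasoning.

We do not claim that the constant in Theorem~\ref{thm.explicit} is sharp. That the order $1/\sqrt I$ cannot be improved is due to \citet{BD21}. For completeness the Appendix proves the following version, by a crude discrete form of their construction.

\begin{proposition}\label{prop.upper}
For every $I$, $p$ and $\epsilon>0$, there is an information structure on which every Bayes Nash equilibrium of every mechanism has expected revenue at most $\bar v-\Var(p)/(20\sqrt I)+\epsilon$.
\end{proposition}

\section{Duality Approach to Dominance Solvable Mechanisms}

Fix a finite mechanism and numbers $\alpha_i(m_i'\mid m_i)\ge0$. Following \citet{Du}, define for $v\in[0,1]$
\begin{align*}
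\Rev_i(v,m)&=P_i(m)+\sum_{m_i'}\alpha_i(m_i'\mid m_i)\big[U_i(v,m_i',m_{-i})-U_i(v,m)\big],\\
\gamma(v)&=\min_{m\in M}\sum_i\Rev_i(v,m).
\end{align*}
The sum $\sum_i\Rev_i$ is Du's \emph{virtual revenue}. We call any function $\gamma$ obtained in this way a \emph{certificate}.

We use the following fact from \citet[Section 4]{Du}. It combines the description of equilibrium outcomes in \citet{BM16} with linear programming duality. For every finite mechanism and prior $p$,
\begin{equation}\label{eq.duality}
\text{the largest revenue guaranteed in equilibrium}\ =\ \max_{\alpha\ge0}\ \sum_vp(v)\gamma(v).
\end{equation}

Every certificate is continuous, and it satisfies $\gamma(v)\le v\le1$ \citep[Lemma 1]{Du}. To see the inequality, average the virtual revenue over a Nash equilibrium of the game in which $v$ is commonly known. The deviation terms are at most zero on average, and the payments are at most $v$ on average.

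We now define a class of dominance solvable mechanisms, and then show that every certificate is nearly attained in this class.

\subsection{Triangular Mechanisms}

\begin{definition}\label{def.triangular}
A mechanism is \emph{triangular with $L$ steps} if the following two conditions hold.
\begin{enumerate}[(i)]
\item Each message space is a product $M_i=M_i^1\times\dots\times M_i^L$ of compact subsets of Euclidean spaces (possibly singletons), and
\[
U_i(v,m)=\sum_{\ell=1}^LU_i^\ell\big(v,m_i^\ell,m_{-i}^{<\ell}\big)
\]
with Lipschitz functions $U_i^\ell$. Here $m_{-i}^{<\ell}$ lists the components $m_j^k$ with $j\ne i$ and $k<\ell$.
\item There is $\rho>0$ such that every information structure, with any prior, has a pure strategy profile $\sigma$ with the following property. For all $i$, $\ell$ and $s_i$, the function $F(y)=\E[U_i^\ell(v,y,\sigma_{-i}^{<\ell}(s_{-i}))\mid s_i]$ satisfies
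\begin{equation}\label{eq.strict}
F(\sigma_i^\ell(s_i))-F(y)\ge\rho\,\|y-\sigma_i^\ell(s_i)\|^2,\qquad y\in M_i^\ell .
\end{equation}
\end{enumerate}
We call $\sigma$ the \emph{solution}.
\end{definition}

\begin{lemma}\label{lemma.triangular}
A triangular mechanism with $L$ steps is solvable in $L$ rounds, with $R^L(s)=\{\sigma(s)\}$. For every $\epsilon>0$ it has a restriction to finite message spaces in which, on every information structure, all $m\in R^L(s)$ satisfy $\sum_iP_i(m)\ge\sum_iP_i(\sigma(s))-\epsilon$.
\end{lemma}

\begin{proof}
Measure the distance between two lists of components by the largest distance between corresponding components. Let $\Lambda$ be a Lipschitz constant for all $U_i^\ell$ in this metric.

Fix $\delta\ge0$. If $\delta=0$, let $\hat M_i^\ell=M_i^\ell$. If $\delta>0$, let $\hat M_i^\ell$ be a finite $\delta$-dense subset of $M_i^\ell$ that contains the $\ell$th component of the opt-out message. Restrict buyer $i$ to $\prod_\ell\hat M_i^\ell$. Put
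\[
\delta_0=0,\qquad \delta_\ell=\sqrt{\Lambda(\delta+2\delta_{\ell-1})/\rho}.
\]
We claim that in the restricted mechanism every $m_i\in R_i^\ell(s_i)$ satisfies $\|m_i^k-\sigma_i^k(s_i)\|\le\delta_\ell$ for all $k\le\ell$.

The claim is vacuous for $\ell=0$. Assume it for $\ell-1$. Let $m_i$ be a best response to a round-$\ell$ conjecture $\nu$, and let $k\le\ell$. By (i), the component $m_i^k$ maximizes $F_\nu=\int U_i^k(v,\cdot\,,m_{-i}^{<k})\,d\nu$ over $\hat M_i^k$. Let $F$ be the function in (ii) for step $k$. The induction hypothesis gives $|F_\nu-F|\le\Lambda\delta_{\ell-1}$. Comparing $m_i^k$ with a point of $\hat M_i^k$ within $\delta$ of $\sigma_i^k(s_i)$, we get
\[
F(m_i^k)\ge F(\sigma_i^k(s_i))-\Lambda\delta-2\Lambda\delta_{\ell-1}.
\]
The claim now follows from \eqref{eq.strict}.

If $\delta=0$ then $\delta_L=0$, which is the first assertion. The number $\delta_L$ does not depend on the information structure and tends to $0$ with $\delta$. Since the payments are uniformly continuous, the second assertion follows.
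\end{proof}

\subsection{A Lower Bound for Menus}

In this subsection we fix a certificate $\gamma$, together with the finite mechanism $(M_i,q_i,P_i)_i$ and the numbers $\alpha$ that produce it. We suppose for now that the buyers answer questions about their beliefs truthfully, and we offer each buyer a menu that depends on the others' answers.

\subsubsection*{Questions and answers}

Each question $e$ has an answer variable $a_e\in[0,1]$. Let $\mathcal E_i^0=\emptyset$. Let $\mathcal E_i^{d+1}$ be the set of triples $e=(i,\kappa,f)$, where $\kappa\in\{0,1\}$ and $f$ is a monomial with coefficient one, possibly the constant $1$, in the answer variables of the questions in $\bigcup_{j\ne i}\mathcal E_j^d$. These sets increase with $d$, and their union $\mathcal E_i$ is countable. The \emph{depth} of $e\in\mathcal E_i$ is the least $d$ with $e\in\mathcal E_i^d$. The variables in $f$ belong to other buyers' questions of smaller depth.

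Let $A_i=[0,1]^{\mathcal E_i}$ and $A=\prod_iA_i$. These spaces are compact and metrizable. On an information structure, the \emph{truthful answers} $a_i^*(s_i)\in A_i$ are defined by induction on depth:
\begin{equation}\label{eq.truthful}
a_e^*(s_i)=\E\big[v^\kappa f(a_{-i}^*(s_{-i}))\mid s_i\big],\qquad e=(i,\kappa,f),
\end{equation}
where $v^0=1$. For example, the question $(i,1,1)$ asks for $\E[v\mid s_i]$.

Let $\mathcal P$ be the set of Borel probability measures $\pi$ on $[0,1]\times A$ such that
\begin{equation}\label{eq.consistent}
\E_\pi\big[v^\kappa f(a_{-i})\mid a_i\big]=a_e\quad\text{almost surely, for every question }e=(i,\kappa,f).
\end{equation}
An equivalent condition is that $\int(v^\kappa f(a_{-i})-a_e)\,g(a_i)\,d\pi=0$ for all such $e$ and all continuous $g$. Hence $\mathcal P$ is convex and weak$^*$ compact. It contains the distribution of $(v,a^*(s))$ for every prior and every information structure, because $a_i^*(s_i)$ is a function of $s_i$.

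\subsubsection*{Menus}

A \emph{menu} for buyer $i$ consists of
\begin{itemize}
\item a compact convex subset $Y_i$ of a Euclidean space, with $0\in Y_i$;
\item a positive definite quadratic form $C_i$ on that space;
\item vectors $\hat q_i(a_{-i})$ and $\hat P_i(a_{-i})$ in that space whose entries are polynomials in $a_{-i}$, such that $0\le y\cdot\hat q_i(a_{-i})\le1$ on $Y_i\times A_{-i}$.
\end{itemize}
The option $y\in Y_i$ gives the allocation $y\cdot\hat q_i(a_{-i})$ for the payment $y\cdot\hat P_i(a_{-i})+C_i(y)$.

Expand each entry of $v\hat q_i-\hat P_i$ as a linear combination of terms $v^\kappa f$, and replace each $v^\kappa f$ by $a_{(i,\kappa,f)}$. This gives a vector $u_i(a_i)$ that is linear in finitely many of buyer $i$'s own answers. By \eqref{eq.truthful} and \eqref{eq.consistent},
\begin{equation}\label{eq.u}
u_i(a_i^*(s_i))=\E[v\hat q_i-\hat P_i\mid s_i],\qquad u_i(a_i)=\E_\pi[v\hat q_i-\hat P_i\mid a_i]\quad(\pi\in\mathcal P),
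\end{equation}
where in the first formula the others answer truthfully. For every $a_i\in A_i$, truthful or not, define the \emph{implied choice}
\[
y_i^*(a_i)=\argmax_{y\in Y_i}\ \big\{y\cdot u_i(a_i)-C_i(y)\big\}.
\]
It is the projection onto $Y_i$, in the norm $\sqrt{C_i}$, of a linear function of $u_i(a_i)$. So it is a Lipschitz function of finitely many answers. By the first-order condition,
\begin{equation}\label{eq.menugap}
\big[y_i^*\cdot u_i-C_i(y_i^*)\big]-\big[y\cdot u_i-C_i(y)\big]\ge C_i(y-y_i^*),\qquad y\in Y_i .
\end{equation}

A \emph{menu system} has one menu for each buyer. Its total payment and total allocation are the following continuous functions on $A$:
\[
T(a)=\sum_i\big[y_i^*(a_i)\cdot\hat P_i(a_{-i})+C_i(y_i^*(a_i))\big],\qquad Q(a)=\sum_iy_i^*(a_i)\cdot\hat q_i(a_{-i}).
\]
Nothing so far prevents $Q$ from exceeding $1$.

The set of pairs $(T,Q)$ that come from menu systems is convex. Given two systems and $\lambda\in(0,1)$, offer buyer $i$ the options $(y,y')\in Y_i\times Y_i'$. Give him $\lambda$ times the allocation and payment of $y$, plus $1-\lambda$ times those of $y'$. This is again a menu, and its implied choice is the pair of implied choices.

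We penalize overselling with a measure on answer profiles. Let $\Psi$ be the set of nonnegative Borel measures $\psi$ on $A$ with $\psi(A)\le1$. This set is also convex and weak$^*$ compact.

\begin{lemma}\label{lemma.key}
For every $\pi\in\mathcal P$, $\psi\in\Psi$ and $\epsilon>0$, there is a menu system with
\[
\int(T-\gamma)\,d\pi-\int(Q-1)\,d\psi\ \ge\ -\epsilon .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an auxiliary game.} For a profile $\xi$ of Borel maps $\xi_i:A_i\to\Delta(M_i)$, let
\[
J_i(\xi)=\int\Rev_i(v,\xi(a))\,d\pi-\int q_i(\xi(a))\,d\psi .
\]
Since $\sum_i\Rev_i\ge\gamma$ and $\sum_iq_i\le1$, every profile satisfies
\begin{equation}\label{eq.sumJ}
\sum_iJ_i(\xi)\ \ge\ \Gamma:=\int\gamma\,d\pi-\psi(A).
\end{equation}
Let $\mu_i$ be the sum of the marginals of $\pi$ and $\psi$ on $A_i$. Let $B\ge1$ bound every $|\Rev_i|$ on $[0,1]\times M$. By multilinearity,
\begin{equation}\label{eq.lipJ}
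|J_i(\xi)-J_i(\xi')|\le B\sum_j\int\|\xi_j-\xi_j'\|_1\,d\mu_j .
\end{equation}
Fix $\xi_{-i}$ and $m_i$. The signed measure on $A_i$ given by
\[
H\ \mapsto\ \int_{\{a_i\in H\}}\Rev_i(v,m_i,\xi_{-i}(a_{-i}))\,d\pi-\int_{\{a_i\in H\}}q_i(m_i,\xi_{-i}(a_{-i}))\,d\psi
\]
is bounded in absolute value by $B\mu_i(H)$. By the Radon--Nikodym theorem there is a Borel map $g_i:A_i\to[-B,B]^{M_i}$, which depends on $\xi_{-i}$, such that $J_i(\zeta_i,\xi_{-i})=\int\zeta_i\cdot g_i\,d\mu_i$ for every Borel map $\zeta_i:A_i\to\Delta(M_i)$.

\emph{Step 2: gradient descent.} Fix an integer $N$ and any profile $\xi^1$. Given $\xi^n$, let $g_i^n$ be the map associated with $\xi_{-i}^n$. Let $\xi_i^{n+1}(a_i)$ be the Euclidean projection of $\xi_i^n(a_i)-g_i^n(a_i)/\sqrt N$ onto $\Delta(M_i)$. At every $a_i$ and for every $y\in\Delta(M_i)$,
\[
\|\xi_i^{n+1}-y\|^2\le\|\xi_i^n-y\|^2-\frac2{\sqrt N}(\xi_i^n-y)\cdot g_i^n+\frac{B^2|M_i|}N .
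\]
Summing over $n$ and using $\|\xi_i^1-y\|^2\le2$ gives
\[
\frac1N\sum_{n=1}^N(\xi_i^n-y)\cdot g_i^n\le\frac{2+B^2|M_i|}{2\sqrt N}.
\]
Put $y=\zeta_i(a_i)$, integrate against $\mu_i$, sum over $i$, and use \eqref{eq.sumJ}. For large $N$ we obtain
\begin{equation}\label{eq.noregret}
\frac1N\sum_{n=1}^N\sum_iJ_i(\zeta_i,\xi_{-i}^n)\ \ge\ \Gamma-\frac\epsilon4\qquad\text{for every Borel profile }\zeta .
\end{equation}

\emph{Step 3: polynomial approximation.} Polynomial maps from $A_j$ into $\Delta(M_j)$ are dense in $L^1(\mu_j)$ among the Borel maps into $\Delta(M_j)$. To see this, approximate a Borel map by a continuous one, and compose with the projection onto $\Delta(M_j)$. By uniform continuity, setting all but finitely many variables to zero changes the result uniformly little. The Bernstein polynomials of the resulting map converge to it uniformly and take values in $\Delta(M_j)$.

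By \eqref{eq.lipJ} we may therefore replace every $\xi_j^n$ by a polynomial map, so that \eqref{eq.noregret} still holds for all $\zeta$ with $\epsilon/2$ in place of $\epsilon/4$.

\emph{Step 4: the menus.} Identify a mixed message with its probabilities on $M_i\setminus\{0\}$, so that opting out is the origin. Let $Y_i=\Delta(M_i)$ in these coordinates. Let $C_i(y)=\eta\|y\|^2$ for some $\eta>0$, so that $0\le C_i\le\eta$ on $Y_i$. For $m\in M_i\setminus\{0\}$, define the entries
\[
\hat q_{i,m}(a_{-i})=\frac1N\sum_nq_i(m,\xi_{-i}^n(a_{-i})),\qquad \hat P_{i,m}(a_{-i})=\frac1N\sum_nP_i(m,\xi_{-i}^n(a_{-i})).
\]
These are polynomials, and they define a menu. Write $y_{i,m}^*$ for the probability that $y_i^*$ gives to $m\in M_i$, and put $u_{i,0}=0$. Conditioning on $a_i$ and using \eqref{eq.u}, we get
\begin{align*}
\frac1N\sum_nJ_i(y_i^*,\xi_{-i}^n)={}&\int y_i^*\cdot\hat P_i\,d\pi-\int y_i^*\cdot\hat q_i\,d\psi\\
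&+\int\sum_{m,m'\in M_i}y_{i,m}^*\,\alpha_i(m'\mid m)\,(u_{i,m'}-u_{i,m})\,d\pi .
\end{align*}
Because $0\le C_i\le\eta$, the implied choice satisfies $y_i^*\cdot u_i\ge\max_{m'\in M_i}u_{i,m'}-\eta$. Let $\bar\alpha=\max_{i,m}\sum_{m'}\alpha_i(m'\mid m)$. Then the last integrand is at most
\[
\bar\alpha\sum_my_{i,m}^*\big(\max_{m'}u_{i,m'}-u_{i,m}\big)\le\bar\alpha\eta .
\]
Now sum over $i$, use $C_i\ge0$, and apply Step 3 with $\zeta=y^*$. This gives
\[
\int T\,d\pi-\int Q\,d\psi\ \ge\ \Gamma-\frac\epsilon2-I\bar\alpha\eta .
\]
The lemma follows by taking $\eta$ small.
\end{proof}

The menu system in Lemma~\ref{lemma.key} depends on $\pi$ and $\psi$. A minimax argument removes this dependence.

\begin{lemma}\label{lemma.uniform}
For every $\epsilon>0$ there is a menu system such that, with $\bar Q=\max\{1,\max_{a\in A}Q(a)\}$,
\[
\int T\,d\pi\ \ge\ \bar Q\,\Big(\int\gamma\,d\pi-\epsilon\Big)\qquad\text{for all }\pi\in\mathcal P .
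\]
\end{lemma}

\begin{proof}
We use this case of the theorem of \citet{Sion}. Let $X$ and $W$ be nonempty convex subsets of topological vector spaces, with $W$ compact. If $\Phi:X\times W\to\R$ is affine and continuous in each argument separately, then $\sup_X\min_W\Phi=\min_W\sup_X\Phi$.

Let $X$ be the set of pairs $(T,Q)$ that come from menu systems, with the supremum norm. Let $W=\mathcal P\times\Psi$, and let $\Phi=\int(T-\gamma)\,d\pi-\int(Q-1)\,d\psi$. Lemma~\ref{lemma.key} says that $\min_W\sup_X\Phi\ge0$. So a single menu system has $\Phi\ge-\epsilon$ on all of $W$.

If $\max Q>1$, take $\psi$ to be the unit mass at a maximizer of $Q$. Otherwise take $\psi=0$. With $b=\int\gamma\,d\pi-\epsilon$, we get $\int T\,d\pi\ge b+\bar Q-1$. Since $b\le1$ and $\bar Q\ge1$, the right side is at least $\bar Q\,b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.equivalence}}

It remains to make the buyers answer truthfully, and to keep the allocation feasible when a buyer's choice differs from his implied choice.

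\begin{proposition}\label{prop.conversion}
For every certificate $\gamma$ and every $\epsilon>0$, there is a triangular mechanism whose solution has expected revenue at least $\sum_vp(v)\gamma(v)-\epsilon$, for every prior $p$ and every information structure.
\end{proposition}

\begin{proof}
Take the menu system of Lemma~\ref{lemma.uniform} for $\epsilon/2$. Let $E$ be the smallest set of questions that contains every question whose variable occurs in some $\hat q_i$, $\hat P_i$ or $u_i$, and that contains, along with $(i,\kappa,f)$, every question whose variable occurs in $f$. This set is finite, because each monomial has finitely many variables and they have smaller depth. Let $D$ bound the depths in $E$, and let $E_i=E\cap\mathcal E_i$. From now on $a_i$ lists only the answers to $E_i$.

\emph{The mechanism.} Fix an integer $K$, the number of \emph{lots}. Buyer $i$ submits answers and one option for each lot:
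\[
(a_i,y_i^1,\dots,y_i^K)\in[0,1]^{E_i}\times Y_i^K .
\]
Let $\beta$ bound all the norms $\|\hat q_j(a_{-j})\|$. Define
\[
d_j^k=\min\big\{1,\ \beta\|y_j^k-y_j^*(a_j)\|\big\},\qquad w_i^k=\max\Big\{0,\ 1-\sum_{j\ne i}\sum_{l<k}d_j^l\Big\}.
\]
The number $d_j^k$ measures how far buyer $j$'s choice in lot $k$ is from his implied choice. It depends only on his own message. So the weight $w_i^k$ does not depend on buyer $i$'s message.

With $Z=K\bar Q+2I+|E|$, the allocation and payment of buyer $i$ are
\begin{align*}
q_i^\circ&=\frac1Z\Big[\sum_{e=(i,\kappa,f)\in E_i}\kappa\,a_ef(a_{-i})+\sum_{k=1}^Kw_i^k\,y_i^k\cdot\hat q_i(a_{-i})\Big],\\
P_i^\circ&=\frac1Z\Big[\sum_{e=(i,\kappa,f)\in E_i}\Big(\frac{a_e^2}2-(1-\kappa)\,a_ef(a_{-i})\Big)+\sum_{k=1}^Kw_i^k\big(y_i^k\cdot\hat P_i(a_{-i})+C_i(y_i^k)\big)\Big].
\end{align*}
Every summand is Lipschitz, $q_i^\circ\ge0$, and the zero message is an opt-out message.

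\emph{Feasibility.} Fix any message profile. The questions contribute at most $|E|$ to $Z\sum_iq_i^\circ$. Call lot $k$ \emph{early} if $\sum_{l<k}d_j^l<1$ for every buyer $j$. The early lots form an initial segment $\{1,\dots,k_0\}$, and $\sum_{k\le k_0}d_j^k<2$ for every $j$.

Both $y_j^k\cdot\hat q_j$ and $y_j^*\cdot\hat q_j$ lie in $[0,1]$. Together with the Cauchy--Schwarz inequality, this gives $y_j^k\cdot\hat q_j\le y_j^*\cdot\hat q_j+d_j^k$. So the early lots contribute at most $k_0Q(a)+2I\le k_0\bar Q+2I$.

In a later lot $k$, some buyer $j$ has $\sum_{l<k}d_j^l\ge1$. Then $w_i^k=0$ for all $i\ne j$, and the lot contributes at most $1\le\bar Q$. The total contribution is at most $Z$, so $\sum_iq_i^\circ\le1$.

\emph{Triangularity.} For $\ell\le D$, let step $\ell$ consist of the answers to the questions of depth $\ell$. Let step $D+k$ consist of the option for lot $k$. Buyer $i$'s utility is $1/Z$ times
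\[
\sum_{e=(i,\kappa,f)\in E_i}\Big(a_e\,v^\kappa f(a_{-i})-\frac{a_e^2}2\Big)+\sum_{k=1}^Kw_i^k\Big(y_i^k\cdot\big(v\hat q_i(a_{-i})-\hat P_i(a_{-i})\big)-C_i(y_i^k)\Big).
\]
This has the form required in Definition~\ref{def.triangular}(i), with $L=D+K$.

On a given information structure, let $\sigma_i(s_i)$ give the truthful answers and choose $y_i^*(a_i^*(s_i))$ in every lot. Suppose the others follow $\sigma$. By \eqref{eq.truthful}, the term of question $e$ has conditional expectation $a_e\,a_e^*(s_i)-a_e^2/2$. This is lower than its value at the truthful answer by $(a_e-a_e^*(s_i))^2/2$.

Under $\sigma_{-i}$ we also have $w_i^k=1$. By \eqref{eq.u}, the term of lot $k$ then has conditional expectation $y_i^k\cdot u_i(a_i^*(s_i))-C_i(y_i^k)$. By \eqref{eq.menugap}, this is lower than its value at $y_i^*(a_i^*(s_i))$ by at least $C_i(y_i^k-y_i^*(a_i^*(s_i)))$. Hence \eqref{eq.strict} holds, with a constant $\rho>0$ that depends only on $Z$ and the forms $C_i$.

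\emph{Revenue.} Let $\pi\in\mathcal P$ be the distribution of the value and the truthful answers to all questions. Let $b=\sum_vp(v)\gamma(v)-\epsilon/2$, so that $b\le1$. Under $\sigma$, each lot contributes $T(a^*(s))$ to $Z\sum_iP_i^\circ$, and each question contributes at least $-1$. By Lemma~\ref{lemma.uniform}, the expected revenue is at least
\[
\frac{K\bar Q\,b-|E|}Z=b-\frac{b\,(2I+|E|)+|E|}Z\ \ge\ b-\frac{2(I+|E|)}K .
\]
The set $E$ does not depend on $K$, so we may take $K\ge4(I+|E|)/\epsilon$.
\end{proof}

We can now prove Theorem~\ref{thm.equivalence}. Choose a finite mechanism that guarantees $\Peq_I(p)-\epsilon/3$ in equilibrium. By \eqref{eq.duality} it has a certificate with $\sum_vp(v)\gamma(v)\ge\Peq_I(p)-\epsilon/3$. Proposition~\ref{prop.conversion} gives a triangular mechanism whose solution earns at least $\Peq_I(p)-2\epsilon/3$ on every information structure with prior $p$. The first assertion of Lemma~\ref{lemma.triangular} gives (a). The second, applied with $\epsilon/3$, gives (b). \qed

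\subsubsection{Intuition on Theorem~\ref{thm.equivalence}}

A certificate says that at every message profile either revenue is high or some buyer gains from deviating. Equilibrium rules out the second possibility. But to rule it out for one buyer, we only need him to choose optimally from a fixed menu. We can therefore replace his opponents by simulated ones, the maps $\xi_{-i}^n$, which are driven by the real opponents' answers.

The simulation does not look for an equilibrium. Simulated buyer $i$ tries to \emph{minimize} $J_i$, his part of the virtual revenue net of a shadow cost $\psi$ for the good. The certificate limits how low the simulated buyers can push the sum of these parts. Because they have small regret, a real buyer who faces the averaged menu cannot push his own part much lower.

Buyers who choose from separate menus might together demand more than one unit. The shadow cost controls this when their choices agree with their answers, and the lots control it when they do not. An inconsistent buyer is never penalized: the mechanism cuts the \emph{other} buyers' later lots. This is why a buyer's answers have no effect on his own terms of trade, and why very small stakes are enough to make them truthful.

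\subsection{Proof of Theorem~\ref{thm.explicit}}

\emph{Feasibility.} We show by induction that $r_i\le1+3h/2$ for all $i\le I+1$. This holds for $i=1$. If it holds for $i$, then $1/2\le\phi_i\le1$ and $r_i+3h\phi_i\le1+3h$. Since $x_i\le\phi_i$, it holds for $i+1$.

In particular every $x_i$ lies in $[0,1]$. Summing the price updates gives
\[
\sum_ix_i=\frac I2+\frac{r_{I+1}-1/2}{3h}\le\frac{I+1}2+\frac1{6h}=\frac1c .
\]
So $\sum_iq_i\le1$. The demand $z_i=0$ is an opt-out message.

\emph{Solvability.} The numbers $r_i$ and $\phi_i$ are Lipschitz functions of $z_1,\dots,z_{i-1}$, and
\[
U_i=c\,\big[\phi_iz_i(v-r_i)-h\phi_i^2z_i^2\big].
\]
Let step $i$ consist of buyer $i$'s demand. Given strategies $\sigma_1,\dots,\sigma_{i-1}$, the function $\E[U_i\mid s_i]$ is a quadratic in $z_i$ with leading coefficient at most $-ch/4$. Let $\sigma_i(s_i)$ be its maximizer on $[0,1]$. Then \eqref{eq.strict} holds with $\rho=ch/4$. By Lemma~\ref{lemma.triangular} the mechanism is solvable in $I$ rounds, and it remains to bound the revenue under $\sigma$.

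\emph{Revenue.} At $z_i=\sigma_i(s_i)$, the first-order condition gives
\[
(1-z_i)\,\E\big[\phi_i(v-r_i-2hx_i)\mid s_i\big]\le0 .
\]
We also have $(1-\phi_i)(v-r_i-2hx_i)\le0$ at every realization, because $\phi_i<1$ only if $r_i>1$. Since $(1-z_i)\phi_i+(1-\phi_i)=1-x_i$, these two inequalities give
\begin{equation}\label{eq.foc}
\E\big[(1-x_i)(v-r_i-2hx_i)\big]\le0 .
\end{equation}
So the expected revenue is at least the expectation of the virtual revenue
\[
\Rev(v,z)=c\sum_i\big[x_i(r_i+hx_i)+(1-x_i)(v-r_i-2hx_i)\big].
\]
We finish by showing that $\Rev(v,z)\ge v-h$ for all $v$ and $z$.

Put $t_i=x_i-1/2$ and $X_i=t_1+\dots+t_i$, with $X_0=0$. Then $r_i=1/2+3hX_{i-1}$, and the $i$th bracket equals
\[
\frac v2-\frac h4+(h-v)t_i+2t_ir_i+3ht_i^2=\frac v2-\frac h4+(1-v+h)t_i+3h\big(X_i^2-X_{i-1}^2\big).
\]
The sum telescopes, so
\[
\frac{\Rev(v,z)}c=\frac{vI}2-\frac{hI}4+(1-v+h)X_I+3hX_I^2\ \ge\ \frac{vI}2-\frac{hI}4-\frac{(1-v+h)^2}{12h}.
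\]
Using $1/c=(I+1)/2+1/(6h)$ and $I=1/h^2$, we obtain
\[
\frac{v-\Rev(v,z)}c\le\frac v2+\frac v{6h}+\frac1{4h}+\frac{(1-v+h)^2}{12h}\le\frac12+\frac5{12h}+\frac h{12}.
\]
The last inequality holds because the middle expression has derivative $1/3+v/(6h)>0$ in $v$, so it is largest at $v=1$. Finally,
\[
\frac hc-\Big(\frac12+\frac5{12h}+\frac h{12}\Big)=\frac{(1-2h)^2+h^2}{12h}>0 .
\]
Thus $\Rev(v,z)\ge v-h$, and the expected revenue is at least $\bar v-1/\sqrt I$. \qed

\section{Generalization}

The proof of Theorem~\ref{thm.equivalence} does not use the fact that the buyers have the same value. It also produces one mechanism for all priors once the certificate is fixed. These two observations give a more general statement.

Let $v=(v_1,\dots,v_I)$ lie in a finite set $V\subset[0,1]^I$, and let buyer $i$ have utility $v_iq_i-P_i$. The designer knows only that the buyers' common prior over $v$ belongs to a set $\mathcal D\subseteq\Delta(V)$. For example, $\mathcal D$ may be a single prior, or the set of priors on $V$ with given expected values. Define $\Peq_I(\mathcal D)$ and $\Prat_I(\mathcal D)$ as before, now requiring each guarantee to hold for all priors in $\mathcal D$.

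\begin{proposition}\label{prop.general}
If $V\subset[0,1]^I$ is finite and $\mathcal D\subseteq\Delta(V)$ is nonempty, compact and convex, then parts (a) and (b) of Theorem~\ref{thm.equivalence} hold with $\mathcal D$ in place of $p$. In particular, $\Prat_I(\mathcal D)=\Peq_I(\mathcal D)$.
\end{proposition}

\begin{proof}
Define certificates on $[0,1]^I$ by the same formula, and write $\gamma_\alpha$ for the certificate given by $\alpha$. Equation \eqref{eq.duality} still holds, since it is the dual of minimizing revenue over Bayes correlated equilibria. Averaging over a complete-information equilibrium now gives $\gamma_\alpha(v)\le\max_iv_i\le1$.

For a fixed finite mechanism, $\sum_vp(v)\gamma_\alpha(v)$ is continuous, linear in $p$ and concave in $\alpha$. Sion's theorem also holds when the function is concave, rather than affine, in the maximizing variable. So the equilibrium guarantee of the mechanism over $\mathcal D$ is
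\[
\min_{p\in\mathcal D}\ \max_{\alpha\ge0}\sum_vp(v)\gamma_\alpha(v)=\sup_{\alpha\ge0}\ \min_{p\in\mathcal D}\sum_vp(v)\gamma_\alpha(v).
\]
Hence a single certificate $\gamma$ satisfies $\sum_vp(v)\gamma(v)\ge\Peq_I(\mathcal D)-\epsilon/3$ for all $p\in\mathcal D$.

Now let $\mathcal P$ consist of measures on $[0,1]^I\times A$, and replace $v$ by $v_i$ in buyer $i$'s questions and utility. The proofs of Lemmas~\ref{lemma.triangular}--\ref{lemma.uniform} and Proposition~\ref{prop.conversion} never compare the values of two buyers, so they apply without further change. We conclude as in the proof of Theorem~\ref{thm.equivalence}.
\end{proof}

The revenue bound in Theorem~\ref{thm.explicit} extends in a different direction. Return to a common value, and let the buyers arrive one at a time and see the current price, or the whole history, before choosing. A buyer's payoff does not depend on later demands. If each buyer responds optimally to the play of his predecessors, then his first-order condition holds conditional on all that he has seen, and \eqref{eq.foc} follows. The expected revenue is again at least $\bar v-1/\sqrt I$.

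\section{Conclusion}

For a seller of one good who faces risk-neutral buyers with a common prior, the supremum of revenue guarantees over finite mechanisms is the same under rationalizability as under equilibrium. With a common value, a simple price adjustment rule already achieves the optimal rate of convergence to the full surplus.

Two questions remain open. We do not have an explicit form for the mechanisms of Theorem~\ref{thm.equivalence}, even with two buyers. We also do not know how many rounds of reasoning are needed to come within $\epsilon$ of the optimal guarantee.

\appendix
\bigskip
\noindent{\LARGE\bf Appendix}

\section{Proof for Section~\ref{sec.main}}

\begin{proof}[Proof of Proposition~\ref{prop.upper}]
Let $t_1,\dots,t_I$ be independent nonnegative integers with $\Pr(t_i\ge k)=2^{-k}$. Each has mean $1$ and variance $2$. Fix a positive integer $K$, and let $s_i=\min\{t_i,K\}$ and $\Sigma=\sum_is_i$. Define
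\[
G(t)=\frac12\min\Big\{1,\max\Big\{0,\frac{t-I+2\sqrt I}{5\sqrt I}\Big\}\Big\},\qquad g(s)=G(\Sigma)-\E[G(\Sigma)].
\]
Given $s$, draw $v$ with probability $p(v)\,[1+g(s)(v-\bar v)]$. Since $|g|\le1/2$ and $\E[g]=0$, this is an information structure with prior $p$.

The expected value given $s$ is $w(s)=\bar v+\Var(p)\,g(s)$. Raising one signal $s_i<K$ by one raises $w$ by
\[
\Delta(s)=\Var(p)\,[G(\Sigma+1)-G(\Sigma)]\in[0,\Var(p)/2].
\]
Note that $w-\Delta\ge\bar v-\Var(p)\ge0$.

Fix a mechanism and an equilibrium. Let $q_i(s)$ be buyer $i$'s expected allocation at $s$, and let $u_i(k)$ be his expected utility when $s_i=k$. Opting out gives $u_i(0)\ge0$. Signals are independent, and signal $k+1$ can imitate signal $k$. So
\[
u_i(k+1)-u_i(k)\ge\E[q_i\Delta\mid s_i=k],\qquad k<K .
\]
For $k<K$ we have $\Pr(s_i>k)=\Pr(s_i=k)$. Therefore $\E[u_i(s_i)]\ge\E[q_i\Delta\mathbf 1_{\{s_i<K\}}]$. Revenue is surplus minus the buyers' utilities, so it is at most
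\[
\E\Big[\sum_iq_i\big(w-\Delta\mathbf 1_{\{s_i<K\}}\big)\Big]\le\bar v-\E\big[\Delta\mathbf 1_{\{\max_is_i<K\}}\big].
\]
By Chebyshev's inequality and a union bound, with probability at least $1/2-I2^{-K}$ we have both $|\sum_it_i-I|\le2\sqrt I$ and $\max_it_i<K$. On this event $\Delta=\Var(p)/(10\sqrt I)$. The proposition follows by taking $K$ large.
\end{proof}

\end{document}
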